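# Adaptive estimation of the Weibull tail coefficient – the exact cost of choosing the threshold from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weibull tail coefficient is estimated from upper order statistics, whose best number and weights depend on an unknown bias function. We determine what a data-driven choice can guarantee, up to a factor $1+o(1)$ in the sample size. The observations are independent and identically distributed, and the relative bias function is bounded by an unknown convex function $b$ tending to zero. No second-order condition is assumed. An estimator that does not use $b$ has relative error at most $\varepsilon$, with probability $1-\alpha\ge2/3$, once

$$n\int(\varepsilon-b(t))_+^2e^{-t}dt\ \ge\ (2+o(1))\Big(\sqrt{\ln\ln k+\ln(1/\alpha)}+\sqrt{\ln(1/\alpha)}\Big)^2 .$$

Here $b(T)=\varepsilon$ and $k=ne^{-T}$, and the result is uniform as $\varepsilon\to0$ and $T\to\infty$. For $\alpha\ge1/n$, no estimator improves the constant 2, even if $b$ is a power or an exponential of unknown index. We also prove an asymptotic complete class theorem among estimators that are accurate under the Exponential model. The same results hold for a positive extreme value index, where they give the exact constant of adaptive estimation. If $b$ is only monotone, the iterated logarithm must be replaced by at least a multiple of $\sqrt{\ln n}$.

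**Keywords:** Adaptive estimation, Log-spacings, Minimax lower bounds, Semi-parametric estimation, Threshold selection, Weibull tail coefficient

## 1 Introduction and scope of the article

Consider *independent, identically distributed* (IID) observations $X_1,\dots,X_n$, with *cumulative distribution function* (CDF) $F$ and *order statistics* (OS's) $X_{1:n}\le\dots\le X_{n:n}$. Write $U(x):=F^{\leftarrow}(1-1/x)$ and $Q(t):=U(e^t)$. The right tail is of Weibull type when $Q$ is regularly varying with an index $\theta>0$, the *Weibull tail coefficient* (WTC).

The usual WTC-estimators depend on a number $k$ of upper OS's. They include the Hill-type estimator studied by Girard [2] and the linear combinations of Gardes and Girard [3]. Henriques-Rodrigues, Caeiro and Gomes [1] add a second tuning parameter, the order $p$ of a generalized mean. They compare their estimators at simulated optimal levels, which require the true $\theta$. They suggest that an adaptive procedure might reach this performance, and record the adaptive choice of $k$ as an open problem. They also recommend semi-parametric methods unless the Weibull fit is nearly exact.

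This raises the question answered here. How accurate can an estimator be if it is told neither the level, nor the weights, nor whether the Weibull model holds? Errors are typically powers of $\ln n$, so that discarding 99% of the sample changes neither the rate nor its leading constant. We therefore measure performance by the sample size needed for a given guarantee.

For the WTC, Diebolt *et al.* [4] select $k$ through an estimated *mean square error* (MSE), and Asimit *et al.* [5] point out difficulties with such rules. Beirlant *et al.* [6] give local lower bounds.

More is known for a positive *extreme value index* (EVI). Drees [7] obtains minimax bounds under zero-one loss when the bias bound is known. Adaptive procedures are due, among others, to Drees and Kaufmann [8], Grama and Spokoiny [9] and Lederer *et al.* [12], and confidence sets with an unknown second-order exponent are studied in [13]. The closest results are those of Carpentier and Kim [10] and Boucheron and Thomas [11], who show that adaptation costs a factor of order $\ln\ln n$. Their upper and lower bounds on the error differ by constants. At logarithmic rates, a gap of that kind would leave even the order of the sample size undetermined. To our knowledge, the exact cost was not known for either parameter.

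### 1.1 Models and accuracy requirements

An *envelope* is a function $b$ that equals $+\infty$ on some interval $(0,t_0)$, is continuous and convex on $[t_0,\infty)$, and tends to zero. Let $\mathcal F(b)$ be the class of CDF's for which $Q$ is positive and locally absolutely continuous on $[t_0,\infty)$ and, for some $\theta>0$,

$$\Big|\frac{\eta(t)}{\theta}-1\Big|\le b(t)\quad\text{for almost all }t\ge t_0,\qquad \eta(t):=\frac{tQ'(t)}{Q(t)}. \tag{1}$$

Then $\theta$ is the WTC, and $B:=\eta-\theta$ is the usual bias function. Every model with $\eta(t)\to\theta$ has an envelope. One can take a multiple of $\ln t/t$ for the Normal and Gamma models, of $1/t$ for the Half-Logistic, and of $e^{-t}$ for the standard Gumbel.

A *requirement* is a pair $(b,\varepsilon)$ with $0<\varepsilon<\min\{1,b(t_0)\}$. Throughout, $0<\alpha\le1/3$. An estimator $\widetilde\theta$ *meets* the requirement if

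$$\sup_{F\in\mathcal F(b)}\mathbb P_F\big(|\widetilde\theta/\theta-1|>\varepsilon\big)\le\alpha .$$

The *depth* of the requirement is the solution $T$ of $b(T)=\varepsilon$. We also put

$$h:=(\varepsilon-b)_+,\qquad I:=\int_T^\infty h^2(t)e^{-t}dt,\qquad \Delta:=\sqrt{e^TI},\qquad k:=ne^{-T},\qquad \mu:=\sqrt{nI}=\Delta\sqrt k .$$

Note that $\Delta\le\varepsilon$. The critical values of $\mu$ will be given by

$$\Lambda(M,\alpha):=\sqrt{2\ln(M/\alpha)}+\sqrt{2\ln(1/\alpha)},\qquad M\ge1 .$$

### 1.2 A class of adaptive WTC-estimators

Fix a list $K_1,K_2,\dots$ of all non-zero, non-negative, right-continuous step functions on $(0,1)$ that vanish near 0 and have rational values and jump points. Let $\pi=(\pi_j)_{j\ge1}$ be non-negative with $\sum_j\pi_j\le1$. The default choice is

$$\pi_j^*:=\frac1{1+\ln j}-\frac1{1+\ln(j+1)},\qquad\text{for which}\quad\ln(1/\pi_j^*)\sim\ln j .$$

For each pair $(j,m)$ with $e^j\le n$, $\pi_j>0$ and $m\le n$, take weights $w_i\propto K_m(ie^{-j})$, $1\le i<e^j$, with sum one. Pairs whose weights all vanish are discarded. Using the scaled log-spacings of [4], define

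$$S_{jm}:=\sum_iw_i\,i\ln(n/i)\,\big(\ln X_{n-i+1:n}-\ln X_{n-i:n}\big),\qquad k_{jm}:=\max\{i:w_i>0\}. \tag{2}$$

Put $\alpha_{jm}:=\alpha\pi_j2^{-m-2}$. Let $q^-_{jm}$ and $q^+_{jm}$ be the quantiles of $S_{jm}$ of orders $\alpha_{jm}$ and $1-\alpha_{jm}$ under the standard Exponential model, and let

$$J_{jm}:=\big[S_{jm}/q^+_{jm},\ S_{jm}/q^-_{jm}\big].$$

If (2) involves a non-positive observation, set $J_{jm}:=\mathbb R$.

Start from any estimator $\widehat\theta_0$, for instance a parametric Weibull fit. Visit the intervals $J_{jm}$ in order of non-increasing $k_{jm}$, each time replacing the current value by the nearest point of the interval. The final value is the estimator $\widehat\theta_{\alpha,\pi}$.

This is a variant of Lepski's method and of the intersection of confidence intervals [14, 15]. Selecting the kernel along with the bandwidth is an idea of Lepski and Spokoiny [14], and scale-dependent critical values are used by Dümbgen and Spokoiny [16]. The weights that matter below are proportional to $h$. Weights of this form go back to Sacks and Ylvisaker [17] and, for the EVI, to Csörgő *et al.* [18]; see also [7].

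Section 2 contains the upper bound, the lower bound and the complete class theorem. Section 3 deals with particular classes of models, heavy tails and non-convex envelopes. Section 4 concludes.

## 2 Asymptotic behaviour of adaptive WTC-estimators

We write $X_i=Q(E_i)$, with IID standard exponential $E_i$, ordered as $E_{(1)}>\dots>E_{(n)}>E_{(n+1)}:=0$. By Rényi's representation, the variables $W_i:=i(E_{(i)}-E_{(i+1)})$ are IID standard exponential. For $a_i\ge0$, $x>0$ and either sign, Lemma 1 of Laurent and Massart [20] gives

$$\mathbb P\Big(\pm\sum a_i(W_i-1)>\sqrt{2x\textstyle\sum a_i^2}+x\max a_i\Big)\le e^{-x}. \tag{3}$$

Moreover,

$$\mathbb P\Big(\max_{i\ge i_0}|E_{(i)}-\mathbb EE_{(i)}|>x\Big)\le2e^{-i_0x^2/8},\qquad0<x\le2. \tag{4}$$

Indeed, $E_{(i)}=\sum_{l\ge i}W_l/l$, and $\ln\mathbb Ee^{y(W_l-1)}\le y^2$ for $|y|\le1/2$. Doob's inequality, with exponential parameter $i_0x/4$, then yields (4).

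**Lemma 1.** *For every requirement with $T>1$,*

$$h(T+s)\le2\Delta(1+s)\quad(s\ge0),\qquad b(T-1)\ge\varepsilon+\Delta/2 .$$

*Proof.* The function $h(T+\cdot)$ is concave and non-decreasing, and vanishes at 0. Hence $\Delta^2\ge h^2(T+1)/e$ and $h(T+s)\le h(T+1)\max(1,s)$, which gives the first bound. Convexity also gives $h(T+s)\le s\{b(T-1)-\varepsilon\}$, so that $\Delta^2\le2\{b(T-1)-\varepsilon\}^2$. ∎

### 2.1 Behaviour of the new estimators

Let $S^0_{jm}$ be the statistic (2) computed from the $E_i$. Let $\Omega$ be the event that $q^-_{jm}\le S^0_{jm}\le q^+_{jm}$ for all pairs, so that $\mathbb P(\Omega)\ge1-\alpha/2$. The next lemma holds for every $n$.

**Lemma 2.** *On $\Omega$, the following hold.*

*(i) If $Q(t)=ct^\theta$ for all $t>0$, then $|\widehat\theta_{\alpha,\pi}-\theta|\le|\widehat\theta_0-\theta|$.*

*(ii) Let $F\in\mathcal F(b)$ and $V:=[\theta(1-\varepsilon),\theta(1+\varepsilon)]$. If $J_{jm}\subset V$ and $E_{(k_{jm}+1)}\ge T$ for some pair, then $\widehat\theta_{\alpha,\pi}\in V$.*

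*Proof.* In (i), $S_{jm}=\theta S^0_{jm}$. Every interval thus contains $\theta$, and no step increases the distance to $\theta$.

In (ii), the current value is in $V$ just after the visit to $J_{jm}$. Later pairs use only indices $i\le k_{jm}$, for which

$$\ln X_{n-i+1:n}-\ln X_{n-i:n}=\int_{E_{(i+1)}}^{E_{(i)}}\eta(t)\frac{dt}t, \tag{5}$$

with $\eta(t)\in V$. Since the weights are non-negative, $S_{j'm'}/S^0_{j'm'}\in V$ for each later pair. On $\Omega$, this ratio also belongs to $J_{j'm'}$. Finally, projection onto an interval that meets $V$ maps $V$ into itself. ∎

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ such that, for all $n$, $\alpha$, $\pi$ and $\widehat\theta_0$, the estimator $\widehat\theta_{\alpha,\pi}$ meets every requirement with $\varepsilon\le1/C$, $T\ge C$ and*

$$\mu\ \ge\ (1+\delta)\,\Lambda(1/\pi_j,\alpha)+C,\qquad j:=\lceil\ln k\rceil . \tag{6}$$

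*Proof.* Otherwise there is a sequence of counterexamples with $C\to\infty$. Along it, $\varepsilon,\Delta\to0$ and $T,\mu,k,n\to\infty$. Put $z_1:=\sqrt{2\ln(1/(\alpha\pi_j))}$ and $z_2:=\sqrt{2\ln(1/\alpha)}$.

*Choice of the weights.* Let $c:=ke^{-j}\in(e^{-1},1]$ and

$$f(u):=h(\ln n-j-\ln u)/\Delta,\qquad0<u<1 .$$

This function is non-increasing, vanishes for $u\ge c$, and satisfies $\int f^2=c$. By Lemma 1, $f(u)\le2(1-\ln u)$. By Helly's theorem we may assume that $c\to c_\infty$ and that $f\to f_\infty$ at all continuity points of $f_\infty$. Dominated convergence gives $\int f_\infty^2=c_\infty$.

Approximating $f_\infty$ in $L^2$, we fix $K=K_m$, supported in a compact subinterval of $(0,c_\infty)$, such that

$$\int Kf_\infty\ \ge\ \frac{\sqrt{c_\infty}\,\|K\|_2}{1+\delta/2}.$$

The pair $(j,m)$ is eventually among those used by the estimator. Its weights satisfy $\max w_i=O(1/k)$ and

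$$\sigma:=\Big(\sum w_i^2\Big)^{1/2}\sim\frac{e^{-j/2}\|K\|_2}{\int K}.$$

In particular, $\sigma\mu\asymp\Delta$.

*Location of the OS's.* For a constant $D$, let $G$ be the event that both $E_{(i)}$ and $E_{(i+1)}$ are within $D\Delta$ of $\ln(n/i)$ whenever $w_i>0$. These indices are of order $k$, and both expectations are within $1/i=o(\Delta)$ of $\ln(n/i)$. By (4), we can fix $D$ so that $\mathbb P(G^c)\le2e^{-\mu^2}$.

Put $f_i:=f(e^{D\Delta}ie^{-j})$ and $\bar f:=\sum w_if_i$. By monotonicity and bounded convergence, $\bar f\to\int Kf_\infty/\int K$. Therefore

$$\Delta\bar f\ \ge\ \frac{1-o(1)}{1+\delta/2}\,\sigma\mu . \tag{7}$$

On $G$, if $w_i>0$ and $t\in[E_{(i+1)},E_{(i)}]$, then $t>T$, $b(t)\le\varepsilon-\Delta f_i$ and $\ln(n/i)/t=1+O(\Delta/T)$. It follows from (1) and (5) that $S^0_{jm}=(1+o(\Delta))\sum w_iW_i$ and

$$(1-o(\Delta))\sum w_iW_i(1-\varepsilon+\Delta f_i)\le\frac{S_{jm}}\theta\le(1+o(\Delta))\sum w_iW_i(1+\varepsilon-\Delta f_i).$$

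The bounds on the remainders are deterministic and do not depend on $F$.

*Deviations.* For each of these three sums and $x\le\mu^2$, the deviation in (3) is at most $\sigma\sqrt{2x}+o(\Delta)$.

First take $x=\ln(2/\alpha_{jm})$. Then $\sqrt{2x}=z_1+O(1)\le\mu$, so that $e^{-x}+\mathbb P(G^c)<\alpha_{jm}$ eventually. Hence

$$q^-_{jm}\ge1-\sigma z_1-o(\Delta),\qquad q^+_{jm}\le1+\sigma z_1+o(\Delta).$$

Next take $x=\ln(8/\alpha)$. With probability at least $1-\alpha/2$, the event $G$ occurs and

$$|S_{jm}/\theta-1|\le\varepsilon-\Delta\bar f+\sigma z_2+o(\Delta). \tag{8}$$

Every $v\in J_{jm}$ then satisfies

$$|v/\theta-1|\le\varepsilon-\Delta\bar f+\sigma(z_1+z_2)+o(\Delta).$$

By (6) and (7), the right-hand side is eventually below $\varepsilon$. Lemma 2(ii) shows that the requirement is met, a contradiction. ∎

**Corollary 1.** *For every $\delta>0$ there is $C$ such that $\widehat\theta_{\alpha,\pi^*}$ meets every requirement with $\varepsilon\le1/C$, $T\ge C$, $k\ge e$ and*

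$$nI\ge(1+\delta)\,\Lambda^2(\ln k,\alpha).$$

*Proof.* Here $\mu\ge1$, so $k=\mu^2/\Delta^2\ge C^2$. As $k\to\infty$, $\Lambda(1/\pi_j^*,\alpha)\sim\Lambda(\ln k,\alpha)\to\infty$ uniformly in $\alpha$. Apply Theorem 1 with a smaller $\delta$. ∎

For fixed $\alpha$, the condition reads $nI\ge(2+o(1))\ln\ln k$. This resembles Farrell's law for the sequential determination of the sign of a mean [19].

**Remark 1.** If $b$ is known, a single statistic $S_{jm}$ can be used. The argument leading to (8) shows that $\mu\ge(1+\delta)\sqrt{2\ln(1/\alpha)}+C$ is then sufficient. The first square root in $\Lambda$ is thus the payment for adaptation. We show next that it cannot be reduced.

### 2.2 A lower bound for arbitrary estimators

**Theorem 2.** *For every $\delta\in(0,1)$ there is $C=C(\delta)$ with the following property. Suppose that one estimator $\widetilde\theta$ meets $M$ requirements $(b_l,\varepsilon_l)$, with $\varepsilon_l\le1/C$, $T_1\ge C$ and $T_{l+1}\ge T_l+1$. Assume one of the following:*

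*(a) under the standard Exponential model, $\mathbb P(\widetilde\theta>1+r)\le\alpha$ for some $0\le r\le\min_l\Delta_l/C$;*

*(b) $M\ge C$ and $\mu_1=\dots=\mu_M$.*

*Then*

$$\max_l\mu_l\ \ge\ (1-\delta)\,\Lambda(M,\alpha)-C .$$

Alternatives placed at many scales also underlie the lower bounds in [10, 11, 16]. To obtain the exact constant for all $\alpha$, we combine them with an intermediate change of measure, as in the classical theory of error exponents of tests.

*Proof.* Take a sequence of counterexamples with $C\to\infty$. Put $z_1:=\sqrt{2\ln(M/\alpha)}$, $z_2:=\sqrt{2\ln(1/\alpha)}$ and $\bar\mu:=(1-\delta)(z_1+z_2)$. Then $\mu_l\le\bar\mu$ for all $l$, and $z_1\to\infty$. We may assume that $\alpha$ converges, and that $M$ either tends to infinity or is constant. In the latter case, (a) holds and $\alpha\to0$.

*Step 1: separated blocks.* If $M\to\infty$, put $R:=\ln M$ and retain every $\lceil R+2\rceil$-th index $l>M/2$. If $M$ is constant, retain only $l=M$ and put $R:=T_M$. Let $M'$ be the number of retained indices. Their blocks $[T_l-1,T_l+R]$ are disjoint, $R\le T_l$, and

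$$\ln(M'/\alpha)\sim z_1^2/2,\qquad\bar\mu^2e^{-R/4}=o(\ln(1/\alpha)). \tag{9}$$

All estimates below are uniform over the retained indices.

*Step 2: a reference model.* We specify each model by a function $\eta$ equal to 1 near the origin, through $Q(t)=t\exp\int_0^t(\eta(v)-1)\,dv/v$.

In case (a), let $\eta_0:=1$. In case (b), let $\eta_0:=1-h_1/(1+\varepsilon_1)$ and $r:=0$; this model belongs to $\mathcal F(b_1)$ and has WTC $1/(1+\varepsilon_1)$. In both cases $\eta_0$ is non-increasing, and the law $\mathbb P_0$ of the sample satisfies

$$\mathbb P_0(\mathcal A)\le\alpha,\qquad\mathcal A:=\{\widetilde\theta>1+r\}.$$

Fix a retained index $l$, and drop it from $b,\varepsilon,T,h,\Delta$. For an argument $y\ge T-1$, write $s:=y-T+1$. Then

$$r+1-\eta_0(y)=o(\Delta)(1+s). \tag{10}$$

This is clear in case (a). In case (b), it follows from Lemma 1, because $\Delta_1=\Delta e^{-(T-T_1)/2}$ and $T-T_1\to\infty$.

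*Step 3: the alternatives.* Define

$$\theta_l:=\frac{1+r+\Delta^2}{1-\varepsilon},\qquad\eta:=\max\{\eta_0,\ \theta_l(1-b)\}.$$

Since $\theta_l(1-b)\le\eta\le\theta_l$, this model belongs to $\mathcal F(b)$ and has WTC $\theta_l$. On $\mathcal A^c$ the relative error exceeds $\varepsilon$. The law $\mathbb P_l$ of the sample therefore satisfies

$$\mathbb P_l(\mathcal A^c)\le\alpha. \tag{11}$$

Both $\eta$ and $\eta_0$ tend to 1 uniformly. By Lemma 1, (10) and monotonicity, $\eta=\eta_0$ on $(0,T-1]$, and

$$\ln\{\eta(y)/\eta_0(y)\}=h(y)+o(\Delta)(1+s),\qquad y\ge T-1. \tag{12}$$

*Step 4: hazard rates.* Let $Q_0$ and $Q$ correspond to $\eta_0$ and $\eta$, and put $Y_i:=Q_0^{-1}(X_i)$. These variables are standard exponential under $\mathbb P_0$. Under $\mathbb P_l$, their cumulative hazard is $u=u(y):=Q^{-1}(Q_0(y))\le y$. Differentiation shows that their hazard rate is $e^{-g}$, where

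$$g(y)=\ln\frac yu+\ln\frac{\eta(u)}{\eta_0(u)}+\ln\frac{\eta_0(u)}{\eta_0(y)}\ \ge0. \tag{13}$$

This vanishes for $y\le T-1$. For larger $y$,

$$\int_u^y\eta(t)\frac{dt}t=\int_{T-1}^y\{\eta(t)-\eta_0(t)\}\frac{dt}t. \tag{14}$$

As $R\le T$, it follows that $g=o(1)$ uniformly on the block. By (12), (14) and Lemma 1, we also have $\ln(y/u)=O(\Delta(1+s)^2/T)$. Hence

$$y-u=O(\Delta(1+s)^3),\qquad g(y)=h(u)+o(\Delta)(1+s)^2 .$$

For $y>T$, concavity gives $0\le h(y)-h(u)\le h(y)(y-u)/(y-T)$. Thus $g(y)=O(\Delta(1+s)^2)$ uniformly, and $g(y)-h(y)=o(\Delta)$ for each fixed $s$. By dominated convergence, for any sequence $\kappa\to0$,

$$n\int_{T-1}^\infty g^2e^{-y+\kappa s}dy\sim\mu_l^2,\qquad n\int_{T+R}^\infty g^2e^{-y+\kappa s}dy=O(\mu_l^2e^{-R/4}). \tag{15}$$

*Step 5: intermediate laws.* Put $\gamma:=z_1/(z_1+z_2)$ if $\alpha\to0$, and $\gamma:=1$ otherwise. In both cases $\gamma\bar\mu\sim(1-\delta)z_1$. Under $\mathbb P_l'$, let the $Y_i$ be IID with hazard rate $a$, equal to $e^{-\gamma g}$ on the block and to 1 elsewhere.

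The Kullback–Leibler divergence between laws with hazard rates $a$ and $c$ is

$$\int\{a\ln(a/c)-a+c\}\,e^{-\int_0^ya}\,dy .$$

For $a,c\le1$, the term in braces is at most $\frac12\ln^2(a/c)$. Taking $c=e^{-g}$ and using (9) and (15), we get

$${\rm KL}(\mathbb P'_l,\mathbb P_l)\le(1+o(1))\tfrac12(1-\gamma)^2\bar\mu^2+o(\ln(1/\alpha)). \tag{16}$$

Let $\mathcal L_l:=d\mathbb P_l'/d\mathbb P_0$, $\nu:=1+\delta$ and $\tilde a:=1-\nu(1-a)$. The function $\tilde a$ is eventually a hazard rate, so $\int\tilde ae^{-\int_0^y\tilde a}dy=1$. On the block, $a^\nu-\tilde a\sim\nu(\nu-1)\gamma^2g^2/2$. Hence, by (15),

$$\mathbb E_0\mathcal L_l^\nu=\Big(1+\int(a^\nu-\tilde a)e^{-\int_0^y\tilde a}dy\Big)^n\le\exp\big\{(1+o(1))\tfrac12\nu(\nu-1)(1-\delta)^2z_1^2\big\}. \tag{17}$$

*Step 6: conclusion.* Let $\mathcal G_y$ be generated by $\min(Y_i,y)$, $1\le i\le n$. The ratio $\mathcal L_l$ is $\mathcal G_y$-measurable for every $y$ beyond its block, and $\mathbb E_0(\mathcal L_l\mid\mathcal G_{T_l-1})=1$. The variables $\mathcal L_l-1$ are therefore martingale differences.

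For martingale differences $d_l$ and $1\le\nu\le2$, von Bahr and Esseen [21] proved that $\mathbb E|\sum d_l|^\nu\le2\sum\mathbb E|d_l|^\nu$. Together with Hölder's inequality, this gives

$$\frac1{M'}\sum_l\mathbb P_l'(\mathcal A)\le\alpha+4\Big(\frac\alpha{M'}\Big)^{(\nu-1)/\nu}\max_l(\mathbb E_0\mathcal L_l^\nu)^{1/\nu}=\alpha+o(1).$$

The last equality follows from (9), (17) and $\nu(1-\delta)^2<1$. Thus $\mathbb P_l'(\mathcal A^c)\ge1-\alpha-o(1)$ for some $l$.

If $\alpha\to0$, then (11) and the data-processing inequality give ${\rm KL}(\mathbb P_l',\mathbb P_l)\ge(1-o(1))\ln(1/\alpha)$. But (16) bounds this divergence by $\{(1-\delta)^2+o(1)\}\ln(1/\alpha)$, a contradiction.

Otherwise $\gamma=1$, and the divergence tends to zero by (16). The two probabilities of $\mathcal A^c$ differ by at least $1/3-o(1)$, which contradicts Pinsker's inequality. ∎

Theorem 2 applies, in particular, to every rule for choosing $k$ and $p$ in the estimators of [1]. Combined with Theorem 1, it shows that the estimators $\widehat\theta_{\alpha,\pi}$ form an asymptotically complete class, in the following sense.

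**Corollary 2.** *For every $\delta>0$ there is $C$ with the following property. Let $\widetilde\theta$ be any estimator based on $n$ observations, and let $r\ge0$ satisfy $\mathbb P(\widetilde\theta>1+r)\le\alpha$ under the standard Exponential model. Consider all the requirements met by $\widetilde\theta$ for which*

$$\varepsilon\le1/C,\qquad T\ge C,\qquad\Delta\ge Cr,\qquad\sqrt{nI}\ge C .$$

*There is a single $\pi$ such that $\widehat\theta_{\alpha,\pi}$, based on $n'=\lceil(1+\delta)n\rceil$ observations, meets all of them.*

*Proof.* Group these requirements according to $j=\lceil\ln n'-T\rceil\ge1$. There are finitely many groups. Order them by their infima $\mu_{(1)}\le\mu_{(2)}\le\cdots$ of $\sqrt{nI}$, and give the index $j$ of the $m$-th group the mass $\pi_m^*$.

From each of the first $m$ groups, select a requirement with $\sqrt{nI}\le\mu_{(m)}+1$. At least $\lceil m/2\rceil$ of them have indices $j$ of the same parity, and hence depths at least one unit apart. For a small $\delta'>0$, Theorem 2(a) gives

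$$(1-\delta')\Lambda(\lceil m/2\rceil,\alpha)\le\mu_{(m)}+O(1).$$

Also, $\Lambda(1/\pi^*_m,\alpha)\le(1+\delta')\Lambda(\lceil m/2\rceil,\alpha)+O(1)$. Both $O(1)$ terms depend only on $\delta'$. The right-hand side of (6), with $\delta'$ in place of $\delta$, is thus at most

$$\frac{(1+\delta')^2}{1-\delta'}\,\mu_{(m)}+O(1).$$

This is below $\sqrt{1+\delta}\,\mu_{(m)}$ if $\delta'$ is small and $C$ is large. Theorem 1 now applies with sample size $n'$. ∎

## 3 Particular classes of models

### 3.1 Power and exponential envelopes

Fix $A>0$ and $\tau\in\mathbb R$, and consider the families

- (P) $b(t)=At^\beta(\ln t)^\tau$, with $M_n:=\ln\ln n$;
- (E) $b(t)=Ae^{\rho t}$, with $M_n:=\ln n$.

The index, $\beta$ or $\rho$, ranges over a compact non-degenerate interval of $(-\infty,0)$, and $t_0$ is fixed and large enough for convexity.

**Corollary 3.** *Let $1/n\le\alpha=\alpha_n\le1/3$ and fix $x>0$. For each envelope in (P), or each envelope in (E), define $\varepsilon$ by $nI=x\Lambda^2(M_n,\alpha)$. For all large $n$:*

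*(i) if $x>1$, then $\widehat\theta_{\alpha,\pi^*}$ meets all these requirements;*

*(ii) if $x<1$, then no estimator meets all of them.*

*Proof.* Uniformly in the index, $\varepsilon\to0$, $T\to\infty$ and

$$\Delta^2\sim\frac{2\beta^2\varepsilon^2}{T^2}\quad\text{in (P)},\qquad\Delta^2=\frac{2\rho^2\varepsilon^2}{(1-\rho)(1-2\rho)}\quad\text{in (E)}. \tag{18}$$

We have $\ln n-T=\ln k=2\ln(\mu/\Delta)$ and, eventually, $1\le\mu^2=O(\ln n)$. It follows that $\ln k=2\ln\mu+(2-2\beta+o(1))\ln\ln n$ in (P), and that $T\sim\ln n/(1-2\rho)$ in (E).

In both cases $\ln k\asymp M_n$, and Corollary 1 gives (i). The depth is continuous in the index and covers an interval of length of order $M_n$, so Theorem 2(b) gives (ii). ∎

For fixed $\alpha$, in both families, the boundary between (i) and (ii) is the sample size

$$n\sim\frac{2\ln\ln(1/\varepsilon)}{\int(\varepsilon-b(t))_+^2e^{-t}dt}.$$

By Remark 1, ignorance of the index therefore multiplies the sample size by an unbounded factor when $\alpha$ is fixed. When $\alpha_n\to0$, the factor is at least $4-o(1)$.

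**Remark 2.** Take $\alpha=1/n$ and the truncated relative MSE, $\mathbb E\min\{1,(\widehat\theta_{\alpha,\pi^*}/\theta-1)^2\}$. Under an exact Weibull model, Lemma 2(i) shows that it exceeds that of $\widehat\theta_0$ by at most $1/(2n)$. A parametric rate is thus preserved.

Suppose instead that $|B|$ is regularly varying with a negative index. For any $\delta>0$, the smooth variation theorem [22, Theorem 1.8.2] provides an envelope $b\sim(1+\delta)|B|/\theta$ with $|b'|$ regularly varying. Apply Corollary 1 with $T=(1-\delta)\ln n$, and let $\delta\to0$. The risk is at most $(1+o(1))B^2(\ln n)/\theta^2$. To first order, this is the relative asymptotic MSE of the Hill-type estimator at its best intermediate level.

### 3.2 Heavy-tailed models

For a positive EVI $\xi$, replace (1) by $|\eta/\xi-1|\le b$, with $\eta:=Q'/Q$. Family (E) is then the usual class

$$\Big|\frac{xU'(x)}{U(x)}-\xi\Big|\le\xi Ax^\rho,\qquad x\ge e^{t_0}. \tag{19}$$

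Omit the factor $\ln(n/i)$ in (2), and use the standard Pareto model, $Q(t)=e^t$, in place of the Exponential one.

**Corollary 4.** *With these changes, Theorems 1 and 2 and Corollaries 1–3 hold for the estimation of $\xi$. In particular, fix $\alpha$, $A$, $\delta\in(0,1)$ and a compact non-degenerate interval of values $\rho<0$, and put*

$$\varepsilon_n(\rho):=A^{1/(1-2\rho)}\left(\frac{(1-\rho)(1-2\rho)}{\rho^2}\,\frac{\ln\ln n}n\right)^{-\rho/(1-2\rho)}.$$

*For large $n$, one estimator, which uses neither $A$ nor $\rho$, has relative error at most $(1+\delta)\varepsilon_n(\rho)$ with probability at least $1-\alpha$, uniformly over all the classes (19). No estimator does so with $(1-\delta)\varepsilon_n(\rho)$.*

*Proof.* Replace $dt/t$ by $dt$ in (5) and (14), and specify models by $\ln Q(t)=\int_0^t\eta$. In the proof of Theorem 1, the ratio $\ln(n/i)/t$ becomes 1. In that of Theorem 2, the term $\ln(y/u)$ disappears from (13), and (14) gives $y-u=O(\Delta(1+s)^2)$ directly. All other steps are unchanged. By (18), $\varepsilon_n(\rho)$ solves $nI=2\ln\ln n$. ∎

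### 3.3 Envelopes that are only monotone

The definitions of $\mathcal F(b)$ and of $I=\int(\varepsilon-b)_+^2e^{-t}dt$ make sense for any non-increasing $b$ tending to zero. The iterated logarithm is then no longer sufficient.

**Theorem 3.** *There is $c>0$ such that the following holds for large $n$. Let $\widetilde\theta$ satisfy $\mathbb P(\widetilde\theta>1+n^{-2/5})\le1/3$ under the standard Exponential model. Then there are a non-increasing $b$ tending to zero, with $t_0=\frac13\ln n$, a number $\varepsilon\le3n^{-1/6}$ and a CDF $F\in\mathcal F(b)$ such that*

$$nI\ge c\sqrt{\ln n}\qquad\text{and}\qquad\mathbb P_F(|\widetilde\theta/\theta-1|>\varepsilon)>1/2 .$$

For fixed $\alpha$, any estimator with the guarantee of Corollary 1 satisfies the hypothesis, as the envelope $e^{-3t}$ shows.

*Proof.* Put $m:=\lfloor t_0\rfloor$, $T_l:=t_0+l$ and $k_l:=ne^{-T_l}\in[n^{1/3},n^{2/3}]$, for $1\le l\le m$. For $\omega\in\{0,1\}^m$, consider the model with $\eta_\omega:=\exp(d_\omega)$, where

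$$d_\omega:=\sum_l\omega_lk_l^{-1/2}\mathbf 1_{[T_l,\infty)}\le3n^{-1/6}.$$

Apply (13) and (14) with $\eta_0=1$. For $y\le2\ln n$ they give $\ln(y/u)\le2d_\omega(y)\ln6$. The hazard rate $a_\omega$ therefore satisfies $0\le1-a_\omega\le5d_\omega$ on this range.

Reset the hazard rate to 1 beyond $2\ln n$. This changes the law of the sample by $o(1)$ in total variation. The resulting likelihood ratios with respect to the Exponential model satisfy

$$\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}=\Big(1+\int(1-a_\omega)(1-a_{\omega'})e^{-\int_0^y(a_\omega+a_{\omega'}-1)}dy\Big)^n\le\exp\Big(50\sum_{l,l'}\omega_l\omega'_{l'}e^{-|l-l'|/2}\Big).$$

Let all coordinates of $\omega$ and $\omega'$ be independent Bernoulli variables with mean $p=c_0/\sqrt m$. The row sums of $(e^{-|l-l'|/2})$ are bounded. Averaging over $\omega$ thus gives at most $\exp(C_1p\sum\omega'_l)$, with an absolute constant $C_1$. Averaging over $\omega'$ then gives at most $\exp(2C_1c_0^2)$.

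For small $c_0$, the mixture is consequently within $1/10$ of the Exponential sample law in total variation. Also, $\sum\omega_l\ge pm/2$ with probability tending to one. With $r:=n^{-2/5}$, some $\omega$ therefore satisfies

$$\sum\omega_l\ge pm/2,\qquad\mathbb P_\omega(\widetilde\theta\le1+r)>1/2 .$$

Take $\theta:=\eta_\omega(\infty)$, $b:=1-\eta_\omega/\theta$ on $[t_0,\infty)$, and $\varepsilon:=1-(1+2r)/\theta$. The event $\widetilde\theta\le1+r$ entails a relative error above $\varepsilon$. Wherever $d_\omega>0$, it is at least $n^{-1/3}$, so that $\varepsilon-b\ge d_\omega/2$. Hence $nI\ge\sum\omega_l/4\ge c_0\sqrt m/8$. ∎

## 4 Conclusions

For IID data and convex bias envelopes, the cost of a data-driven threshold is governed by the number of scales of $k$ that an estimator has to cover. The choice of the weights adds no asymptotic cost in sample size. For power and exponential envelopes of unknown index, no rule reproduces the guarantees available when the index is known, and a single estimator attains the best guarantees that remain possible. The same holds for a positive EVI.

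These are worst-case statements over the classes $\mathcal F(b)$. They do not exclude gains at individual models, or from bias reduction under additional assumptions. The constants $C(\delta)$ are not explicit, and we have not studied the finite sample performance of the estimator by simulation.
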